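\documentclass[a4paper,10pt]{article}
\usepackage[total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{\tau}}
\newcommand{\bx}{\bar{\x}}
\newcommand{\hx}{\widehat{\x}}
\newcommand{\z}{\bs{z}}
\newcommand{\e}{\bs{e}}
\newcommand{\y}{\bs{y}}
\newcommand{\db}{\bs{d}}
\newcommand{\nz}{\bs{\xi}}
\newcommand{\D}{\bs{\Delta}}
\newcommand{\0}{\bs{0}}
\newcommand{\Lrm}{\mathrm{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
\textbf{\Large Which local minimum is the timing profile?\\[2pt]
Branch selection by $\ell_1$ regularization in DNA replication analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
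\end{center}

\begin{abstract}
A pulse-chase read of DNA replication is a piecewise affine timing profile seen
through a two-to-one function. The $\ell_1$ relaxation of this inverse problem
has a local minimum for every choice of branches, and we ask which one is the
true profile. It need not be the lowest: for an open set of profiles the global
minimizer is wrong for every regularization parameter $\lambda$, even without
noise. The DNA-inverse algorithm of Lage et al.\ follows another rule, comparing
regularized fits by their residual alone. We prove that this rule works, and
that it works because of the bias of the $\ell_1$ penalty. The noiseless residual
is $O(\lambda)$ on the true branch and of exact order $\lambda^{5/8}$ on every
false one. This gives a stable recovery guarantee for the algorithm. With $n$
samples, Gaussian noise of fixed variance and $\lambda=n^{-\alpha}$, the rule has
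a sharp threshold at $\alpha=16/25$, the same for all profiles. Below it, the
best-fitting local minimum converges to the true profile. Just above it, the
best-fitting local minimum lies on a false branch with probability tending to one.
\end{abstract}

\section{Introduction}

\paragraph{Context}
In a pulse-chase experiment, replicating cells are briefly exposed to the label
BrdU, and the amount incorporated is then read along single DNA molecules. Lage,
Pustelnik, Arbona, Audit and Gribonval \cite{Lage} model such a read as
$z\approx\psi(\tau)$. The timing profile $\tau$ is piecewise affine, with local
minima at replication origins and local maxima at termini. The known
concentration $\psi$ rises and then falls. A level of BrdU therefore corresponds
to two times, and between two passages of the read through its maximum one has to
decide which branch of $\psi$ is in use.

In computations, the number of breakpoints is replaced by the $\ell_1$ norm of
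the second differences, and each choice of branches produces its own regularized
fit. Two ways of choosing among these fits appear in \cite{Lage}. The primal-dual
method used there for comparison aims at the global minimum of the penalized
objective. The DNA-inverse algorithm computes each fit with the penalty, but
leaves the penalty out of the comparison and keeps the smallest residual. The
first rule looks principled. The second looks unsafe, because training error
favors flexible fits, and the false branches are curved and so receive many
breakpoints. We ask which rule, if either, finds the profile.

\paragraph{State-of-the-art}
The theory in \cite{Lage} concerns the unrelaxed problem without noise: two
profiles with nonzero slopes and breakpoints at least $12$ samples apart cannot
give the same read. The relaxation and the algorithm are assessed numerically. We
know of no recovery guarantee for either.

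When $\psi$ is the identity, the relaxation is trend filtering
\cite{MvdG,Kim,Tib}. In our normalization, $\lambda\asymp n^{-4/5}$ is the
classical choice for signals whose slope has bounded variation, and
$\lambda\approx n^{-1/2}$ gives nearly parametric rates for piecewise affine
signals \cite{GLCS,OvdG}. In convex regularization, a source condition implies a
residual of order $\lambda$ \cite{BO}, and converse results are known
\cite{Flemming,OH}. These works estimate the error of one regularized solution.
They do not compare solutions attached to different preimages of the same data.

We borrow four ideas from this literature. Lemma~\ref{lem:noise} uses a
projection argument in the style of \cite{WSST,OvdG}, and Lemma~\ref{lem:penalty}
uses a dual certificate as in \cite{BO,OvdG}. Definition~\ref{def:stiff} is the
minimum length condition of \cite{GLCS}, which is assumed there of the signal and
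proved here of the estimate. The perturbation in Lemma~\ref{lem:overfit} is
familiar from lower bounds in convex regression \cite{GS}. All proofs are given
in full.

\paragraph{Contribution and outline}
Section~\ref{sec:model} sets up the model. In Section~\ref{sec:minima} we
construct one local minimum for each choice of branches and show that the lowest
can be wrong for every $\lambda$ (Proposition~\ref{prop:global}). In
Section~\ref{sec:residual} we show that every false branch has a feature that an
$\ell_1$ fit cannot follow closely. This separates the residuals and proves that
DNA-inverse is stable (Proposition~\ref{prop:dna}). Section~\ref{sec:noisy} shows
that false branches also fit more of the noise, and locates the value
$\lambda=n^{-16/25}$ at which this effect overturns the comparison
(Proposition~\ref{prop:threshold}).

\section{Model and selection rules}\label{sec:model}

\paragraph{Notation:}
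The positions are $x_i=i/n$ for $1\le i\le n$, and $n$ is large. The vector of
samples of a function $f$ is written $\bs f$. Functions act on vectors
coordinatewise, $\Psi(\x)=(\psi(\tau_i))_i$, and $\odot$ is the coordinatewise
product. We use the normalized product
$\langle\bs a,\bs b\rangle=\frac1n\sum_i a_ib_i$ and its norm $\|\cdot\|$, while
$\|\cdot\|_1$ is the plain sum of absolute values. Let
$(\Lrm\x)_i=\tau_{i-1}-2\tau_i+\tau_{i+1}$ for $1<i<n$. A position where this
number is positive (negative) is a positive (negative) \emph{breakpoint}. Put
$\|\x'\|_\infty=n\max_i|\tau_{i+1}-\tau_i|$ and
\[
\TV(\x)=\sum_i|\tau_{i+1}-\tau_i|,\qquad V(\x)=n\|\Lrm\x\|_1,\qquad
N(\x)=V(\x)+\|\x'\|_\infty .
\]
For an interval $I$ of indices, $|I|=\#I/n$, and $V_I$ is $V$ applied to the
restriction to $I$. For a function, $V(f)$ is the total variation of $f'$. Since
$n(\Lrm\bs f)_i$ is the integral of the $i$-th hat function against $df'$, we have
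$V(\bs f)\le V(f)$.

\paragraph{Model:}
The read is $\z=\Psi(\bx)+\nz$, where $\bx$ samples a fixed profile $\bar\tau$.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{H.1}: $\psi:\mathbb R\to\mathbb R$ is bounded and Lipschitz,
nondecreasing before a time $\tau_0$ and nonincreasing after it, and $\psi'$ has
bounded variation. There is a window $W=[t_-,t_+]$ with $t_-<\tau_0<t_+$ and
$\psi(t_-)=\psi(t_+)$ such that $\psi_0=\psi|_{[t_-,\tau_0]}$ and
$\psi_1=\psi|_{[\tau_0,t_+]}$ are $C^3$, with $\psi_0'>0>\psi_1'$ and
$\psi_0''\le0\le\psi_1''$. One of $\psi_0'',\psi_1''$ never vanishes.

\medskip
\textbf{H.2}: $\bar\tau:[0,1]\to(t_-,t_+)$ is continuous and has finitely many
affine pieces, all of nonzero slope. It differs from $\tau_0$ at $0$, at $1$ and
at its breakpoints.
\end{tcolorbox}

Assumption H.1 is a quantitative form of the concave-convex assumption of
\cite{Lage}. It holds for an exponential rise followed by an exponential decay to
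a residual level. The breakpoints of $\bar\tau$ need not lie on the grid.
Positive constants $c,C$, and the meaning of ``small enough'', depend only on
$\psi$, $\bar\tau$ and, where they occur, the fixed parameters $B,\sigma,\alpha$.

\paragraph{False branches:}
Let $\rho:W\to W$ exchange the two times at which $\psi$ takes the same value.
Differentiating $\psi\circ\rho=\psi$ gives, on both sides of $\tau_0$,
\begin{equation}\label{eq:rho}
\rho'=\frac{\psi'}{\psi'\circ\rho}\le-c,\qquad
\rho''=\frac{\psi''-(\psi''\circ\rho)\,\rho'^2}{\psi'\circ\rho}\ge c .
\end{equation}
The \emph{crossings}, where $\bar\tau=\tau_0$, cut $[0,1]$ into $k\ge1$ intervals
that we call \emph{lobes}. For a \emph{pattern} $p\in\{0,1\}^k$, let $\tau^p$
equal $\rho\circ\bar\tau$ on the lobes with $p_j=1$ (the \emph{flipped} lobes) and
$\bar\tau$ on the others. These $2^k$ continuous functions give the same read,
and $\tau^{\0}=\bar\tau$. Let $S$ be the finite set made of $0$, $1$, the
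crossings and the breakpoints of $\bar\tau$. Outside $S$, \eqref{eq:rho} gives
$c\le(\tau^p)''\le C$ on flipped lobes, and $(\tau^p)''=0$ on the others.

\paragraph{Relaxed problem:}
The $\ell_1$ relaxation considered in \cite[Section 6.1]{Lage} minimizes
\[
J(\x)=\tfrac12\|\z-\Psi(\x)\|^2+\lambda V(\x),\qquad\x\in\mathbb R^n ,
\]
where the parameter $\gamma$ of \cite{Lage} equals $2n^2\lambda$. Comparing
residuals is the same as comparing
\[
E(\x)=\|\z-\Psi(\x)\|^2-\|\nz\|^2=\|\D\|^2-2\langle\nz,\D\rangle,
\qquad\text{where }\D=\D(\x)=\Psi(\x)-\Psi(\bx).
\]
We measure the noise by any number $\eps\in[1/n,1]$ such that
\begin{equation}\label{eq:eps}
|\langle\nz,\bs 1_I\rangle|\le\eps|I|^{1/2}\quad\text{for every interval $I$ of indices.}
\end{equation}
Without noise we take $\eps=1/n$.

\paragraph{DNA-inverse:}
Clip the read to $\psi(W)$. For $\db\in\{0,1\}^n$, let
$z^{\db}_i=\psi_{d_i}^{-1}(z_i)$ and
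$w_{\db,i}=|\psi_{d_i}'(\psi_{d_i}^{-1}(\tilde z_i))|$, where $\tilde\z$ is any
smoothed version of the clipped read with values in $\psi(W)$. We only use that
$c\le w_{\db,i}\le C$. Put
\begin{equation}\label{eq:dna}
\x_{\db}=\argmin_{\x}\ \tfrac12\|\bs w_{\db}\odot(\x-\z^{\db})\|^2+\lambda V(\x),
\qquad R_{\db}=\|\bs w_{\db}\odot(\x_{\db}-\z^{\db})\| .
\end{equation}
Given a list $\mathcal D\subset\{0,1\}^n$, the output is $\x_{\db^*}$, where
$\db^*$ minimizes $R_{\db}$ over $\mathcal D$. This is Algorithm~1 of \cite{Lage}
with parameter $n^2\lambda$, except that out-of-range samples are clipped instead
of discarded.

\section{Local minima of the relaxed problem}\label{sec:minima}

\subsection{Preliminary estimates}

We first control the effect of the nonlinearity on the penalty, and the effect of
the noise on the residual.

\begin{lemma}[Composition]\label{lem:comp}
Let $\x$ have entries in an interval $Q$, let $\phi$ be Lipschitz on $Q$, and let
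$M$ be $\sup_Q|\phi'|$ plus the variation of $\phi'$ on $Q$. Then
$N(\phi(\x))\le2MN(\x)$. If $\x$ is not monotone, then $V(\phi(\x))\le MV(\x)$.
\end{lemma}
\begin{proof}
Extending $\phi$ affinely and mollifying, we may assume that it is smooth. Let $f$
be the piecewise linear interpolant of $\x$. The jumps of $\phi'(f)f'$ sum to at
most $\sup|\phi'|\,V(\x)$, and the rest of its variation is
$\int|\phi''(f)|f'^2$. Cut the domain into runs on which $f$ is alternately
nondecreasing and nonincreasing, and let $m_j$ be the maximum of $|f'|$ on run
$j$. This run contributes at most $m_j\int|\phi''|$ to the integral. If there is
one run, $m_1=\|\x'\|_\infty$. Otherwise the sign of $f'$ alternates, so
$\sum_jm_j\le V(\x)$.
\end{proof}

Summation by parts turns \eqref{eq:eps} into
\begin{equation}\label{eq:abel}
|\langle\nz,\bs v\rangle|\le\eps|I|^{1/2}\big(\|\bs v\|_\infty+\TV(\bs v)\big)
\quad\text{for $\bs v$ supported on $I$.}
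\end{equation}

\begin{lemma}[Correlation with the noise]\label{lem:noise}
For every vector $\y$, interval $I$ and $h\in[2/n,|I|]$,
\[
|\langle\nz,\y\odot\bs1_I\rangle|\le C\eps\big((|I|/h)^{1/2}\|\y\|+h^{3/2}V_I(\y)\big).
\]
\end{lemma}
\begin{proof}
Cut $I$ into blocks of $\lfloor hn\rfloor$ to $2\lfloor hn\rfloor$ indices. Let
$P$ be the orthogonal projection onto the vectors that are affine on each block.
A vector $\bs v$ that is affine on one block and zero elsewhere satisfies
$h^{1/2}\|\bs v\|_\infty\le C\|\bs v\|$, so
$|\langle\nz,\bs v\rangle|\le C\eps\|\bs v\|$ by \eqref{eq:abel}. The
Cauchy--Schwarz inequality gives
$|\langle\nz,P\y\rangle|\le C\eps(|I|/h)^{1/2}\|\y\|$.

On a block, $\y$ is an affine vector plus $\sum_jn(\Lrm\y)_j(x-x_j)_+$, where $j$
runs over the interior of the block. On that block, $(1-P)(x-x_j)_+$ has supremum
and variation at most $Ch$. So \eqref{eq:abel} bounds the contribution of
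$(1-P)\y$ by $C\eps h^{3/2}V_I(\y)$.
\end{proof}

Taking the whole read and $h=\eps^{2/5}$, we obtain
\begin{equation}\label{eq:noise}
|\langle\nz,\y\rangle|\le C\big(\eps^{4/5}\|\y\|+\eps^{8/5}V(\y)\big).
\end{equation}
Lemma~\ref{lem:comp} gives $V(\D)\le C(1+N(\x))$. Hence, for every $\x$,
\begin{equation}\label{eq:E}
\big|E(\x)-\|\D\|^2\big|\le\tfrac12\|\D\|^2+C\eps^{8/5}\big(1+N(\x)\big).
\end{equation}

The next two lemmas describe the vectors that nearly reproduce the read.

\begin{lemma}[Pattern of a vector]\label{lem:pattern}
If $\|\x'\|_\infty\le B$ and $\|\D(\x)\|\le r$, with $n^{-3/2}\le r\le c$, then
there is a pattern $p$ such that $\|\x-\x^p\|\le Cr$ and
$\|\x-\x^p\|_\infty\le Cr^{2/3}$.
\end{lemma}
\begin{proof}
The slopes of $\D$ are bounded. If $|\Delta_i|=t$, then at least $c\min(1,t)n$
entries of $\D$ have modulus at least $t/2$. Hence $\|\D\|_\infty\le Cr^{2/3}$. In
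particular all $\tau_i$ lie in $W$, where $\psi$ is bi-Lipschitz on each side of
$\tau_0$.

Let $\eta=Ar^{2/3}\ge A/n$, where $A$ is a large constant. At distance at least
$\eta$ from the crossings, $\psi(\tau_0)-\psi(\bar\tau_i)\ge c\eta$, and therefore
$|\tau_i-\tau_0|\ge c'\eta>B/n$. So $\x$ stays on one side of $\tau_0$ along this
part of each lobe. This defines $p$, and on these parts
$|\tau_i-\tau^p_i|\le C|\Delta_i|$. At the other indices, of which there are at
most $C\eta n$, both $\tau_i$ and $\tau^p_i$ are within $C\eta$ of $\tau_0$. They
contribute at most $C\eta^3\le Cr^2$ to $\|\x-\x^p\|^2$.
\end{proof}

\begin{lemma}[Possible saving in the penalty]\label{lem:penalty}
Every $\x$ satisfies $V(\bar\tau)-V(\x)\le C\|\x-\bx\|$. If $\|\x-\x^p\|\le r$
with $r\ge n^{-3/2}$, then $V(\tau^p)-V(\x)\le Cr^{2/5}$.
\end{lemma}
\begin{proof}
For $2/n\le h\le c$, choose $u:[0,1]\to[-1,1]$ with $|u''|\le Ch^{-2}$ as follows.
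It is $0$ within $h$ of $\{0,1\}$. Within $h$ of any other point of $S$, it is the
sign of the jump of $(\tau^p)'$ there. It is $1$ at distance at least $2h$ from
$S$. The sum $n\sum_iu_i(\Lrm\x^p)_i$ is the integral of the interpolant of $\bs u$
against $d(\tau^p)'$. It is therefore at least $V(\tau^p)-Ch$, and equals
$V(\bar\tau)$ if $p=\0$. Summing by parts twice,
\[
V(\x)\ge n\sum_iu_i(\Lrm\x)_i=n\sum_iu_i(\Lrm\x^p)_i+\langle n^2\Lrm\bs u,\x-\x^p\rangle,
\qquad\|n^2\Lrm\bs u\|\le Ch^{-3/2}.
\]
Take $h=c$ for the first claim and $h=r^{2/5}$ for the second, which is trivial
when $r^{2/5}>c$.
\end{proof}

\subsection{One local minimum for each pattern}

Set
\[
r_{\0}=\eps^{4/5}+\lambda,\qquad r_p=\eps^{4/5}+\lambda^{5/8}\quad(p\ne\0).
\]
Fix $\kappa>0$ such that distinct vectors $\x^p$ are more than $2\kappa$ apart in
$\|\cdot\|_\infty$ for all large $n$. Let $\hx^p$ be a minimizer of $J$ on the
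compact set $U_p=\{\x:\|\x-\x^p\|_\infty\le\kappa\}$.

\begin{prop}[Local minima]\label{prop:minima}
If $\lambda$ and $\eps^{8/5}/\lambda$ are small enough, each $\hx^p$ is a local
minimizer of $J$ on $\mathbb R^n$. It satisfies $N(\hx^p)\le C$,
$\|\hx^p-\x^p\|\le Cr_p$, $|E(\hx^p)|\le Cr_p^2$ and
\begin{equation}\label{eq:J}
J(\hx^p)=\tfrac12\|\nz\|^2+\lambda V(\tau^p)+O(r_p^2).
\end{equation}
\end{prop}
\begin{proof}
Write $\x=\hx^p$ and $r=\|\D\|+\eps^{4/5}$. The mean slope is bounded on $U_p$, so
$N(\x)\le2V(\x)+C$. From $J(\x)\le J(\x^p)$, $E(\x^p)=0$ and \eqref{eq:E},
\begin{equation}\label{eq:basic}
\tfrac12\|\D\|^2\le2\lambda\big(V(\tau^p)-V(\x)\big)+C\eps^{8/5}\big(1+V(\x)\big).
\end{equation}
As $\eps^{8/5}/\lambda$ is small, this gives $V(\x)\le C$ and $r^2\le C\lambda$.
Lemma~\ref{lem:pattern} places $\x$ at uniform distance less than $\kappa$ from
some $\x^{p'}$. Necessarily $p'=p$. So $\x$ is interior to $U_p$, and
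$\|\x-\x^p\|\le Cr$.

By Lemma~\ref{lem:penalty}, \eqref{eq:basic} gives
$r^2\le C(\eps^{8/5}+\lambda r^{2/5})$, and $r^2\le C(\eps^{8/5}+\lambda r)$ if
$p=\0$. Thus $r\le Cr_p$, and the bound on $E$ follows from \eqref{eq:E}. The
upper bound in \eqref{eq:J} is $J(\x)\le J(\x^p)$. The lower bound follows from
the bound on $E$ and from $\lambda(V(\tau^p)-V(\x))\le Cr_p^2$.
\end{proof}

\subsection{The lowest minimum}

When $\eps^{8/5}\ll\lambda\ll1$, formula \eqref{eq:J} shows that $J$ ranks the
patterns by $V(\tau^p)$. The true pattern need not come first, because $\rho$
contracts time somewhere. No choice of $\lambda$ repairs this.

\begin{prop}[Failure of the global minimum]\label{prop:global}
There is an open interval $Q\subset W$, depending only on $\psi$, with the
following property. For every $n$, every $\z$ and every $\lambda>0$, each
non-monotone $\x\in Q^n$ satisfies $J(\rho(\x))<J(\x)$.

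Consequently, suppose that $\bar\tau$ takes its values in $Q$ and has an origin or
a terminus. Then every global minimizer of $J$ satisfies $\|\x-\bx\|_\infty\ge c$,
whatever the noise and the value of $\lambda>0$.
\end{prop}
\begin{proof}
We have $\rho'(t)\rho'(\rho(t))=1$, and $\rho'$ is not constant by \eqref{eq:rho}.
Hence $|\rho'(t)|<1$ at some interior point $t\ne\tau_0$. On a small interval $Q$
around $t$, Lemma~\ref{lem:comp} applies to $\rho$ with $M<1$. The vector
$\rho(\x)$ has the same residual as $\x$, and $V(\rho(\x))\le MV(\x)<V(\x)$.
Finally, every vector uniformly close to $\bx$ is non-monotone and lies in $Q^n$.
\end{proof}

\section{Selection by the residual}\label{sec:residual}

We now explain why the residual succeeds where $J$ fails. A regularized fit with a
small residual cannot pass quickly from convex to concave, nor bend close to an
end of the read. Every false branch does one of these two things.

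\subsection{Stiff vectors}

\begin{definition}[Stiffness]\label{def:stiff}
A vector is \emph{$H$-stiff} if any two of its breakpoints of opposite signs are
at least $H$ apart, and every breakpoint is at least $H$ away from $x_1$ and $x_n$.
\end{definition}

Breakpoints of the same sign may be adjacent, so a stiff vector need not be sparse.

\begin{lemma}[Regularized fits are stiff]\label{lem:repel}
Let $r>0$. Let $\x$ be either a local minimizer of $J$ with
$\|\D(\x)\|+\eps\le r$, or a vector $\x_{\db}$ with $R_{\db}\le r$. Then $\x$ is
$c(\lambda/r)^{2/3}$-stiff.
\end{lemma}
\begin{proof}
Up to reversing the read, it suffices to bound $h=x_b-x_a$ from below in the
following situation: $a$ is a breakpoint of sign $s=\pm1$, the index $b>a$ is
either $n$ or a breakpoint of sign $-s$, and $\x$ is affine between them. Let
$v_i=s(x_b-x_i)$ for $a\le i<b$, and $v_i=0$ elsewhere. The only nonzero entries
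of $n\Lrm\bs v$ are $snh$ at $a-1$ (if $a>2$), $-s(nh+1)$ at $a$, and $s$ at $b$
(if $b<n$). Thus $V(\x+t\bs v)\le V(\x)-t$ for small $t>0$.

If $\x$ is a local minimizer of $J$, it follows that
$\lambda\le|\langle\nz-\D,\bs g\odot\bs v\rangle|$, where $g_i$ is the right
derivative of $\psi$ at $\tau_i$ if $s=1$ and the left derivative if $s=-1$. Since
$\x$ is monotone between $a$ and $b$, the variation of $\bs g$ there is at most
that of $\psi'$. So $\bs g\odot\bs v$ has supremum and variation at most $Ch$, and
\eqref{eq:abel} gives $\lambda\le Ch^{3/2}(\eps+\|\D\|)$.

If $\x=\x_{\db}$, the same perturbation gives
$\lambda\le CR_{\db}\|\bs v\|\le Ch^{3/2}R_{\db}$.
\end{proof}

\begin{lemma}[Slopes of a stiff vector]\label{lem:slopes}
Let $\x$ be $H$-stiff, with $8/n\le H\le c$.
\begin{enumerate}
\item[(i)] If $\|\D(\x)\|\le r\le cH^{1/2}$, then $\|\x'\|_\infty\le C(1+rH^{-3/2})$.
\item[(ii)] $N(\x)\le C\|\x'\|_\infty/H$, and $N(\x)\le C(1+H^{-2}\|\x-\x^p\|)$ for every $p$.
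\end{enumerate}
\end{lemma}
\begin{proof}
Call a maximal affine piece of $\x$ \emph{extremal} if it touches an end of the
read or lies between breakpoints of opposite signs. Extremal pieces have length at
least $H$, so there are at most $1/H$ of them. Let $m_1,m_2,\dots$ be their
slopes. The slope of $\x$ is monotone from one extremal piece to the next. Hence
$m:=\|\x'\|_\infty=\max_j|m_j|$ and $V(\x)=\sum_j|m_{j+1}-m_j|$.

(i) Take $\lceil Hn\rceil$ consecutive indices in a steepest extremal piece. At
least $\frac34Hn$ of them satisfy $|\Delta_i|\le2rH^{-1/2}$. For these, $\tau_i$
lies in $W$ and $\psi(\tau_i)$ lies in a fixed interval of length
$C(H+rH^{-1/2})$. So $\tau_i$ lies in one of two intervals of comparable length.
The values $\tau_i$ are spaced by $m/n$, which gives
$\frac34Hn\le C(H+rH^{-1/2})n/m+2$. The claim follows.

(ii) The first bound is now immediate. For the second, let $\bar m_j$ be the least
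squares slope of $\x^p$ on the $j$-th extremal piece $I_j$. It is a convex
combination of the slopes of $\x^p$ on $I_j$, so $|\bar m_j|\le C$ and
$\sum_j|\bar m_{j+1}-\bar m_j|\le V(\tau^p)$. Moreover
$|m_j-\bar m_j|\le CH^{-3/2}\|(\x-\x^p)\odot\bs1_{I_j}\|$. Sum over $j$ and use the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{False branches are far from stiff}

\begin{lemma}[Geometry of a false branch]\label{lem:conflict}
For every $p\ne\0$ there is a point $x^*\in S$ that borders an open interval on
which $(\tau^p)''\ge c$, and such that either $x^*\in\{0,1\}$ or $(\tau^p)'$ jumps
downward at $x^*$.
\end{lemma}
\begin{proof}
If a flipped lobe contains $0$ or $1$, take that point. Otherwise, $\tau^p=\tau_0$
at both ends of every flipped lobe. If $\tau^p>\tau_0$ inside one of them, then
$\tau^p$ is not convex on it. Its second derivative is positive there outside $S$,
so its slope must jump downward inside the lobe.

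In the remaining case, $\tau^p<\tau_0<\bar\tau$ inside every flipped lobe. Let
$x^*$ be the right end of one. By H.2, $\bar\tau<\tau_0$ inside the next lobe,
which is therefore not flipped. So $\tau^p<\tau_0$ on both sides of $x^*$. Its
one-sided slopes at $x^*$ are nonzero, and thus jump from positive to negative.
\end{proof}

This gives a stable injectivity result in which the competitor may have any number
of breakpoints.

\begin{prop}[Stability among stiff vectors]\label{prop:stiff}
Let $\x$ be $H$-stiff with $H\le c$, and let $\|\D(\x)\|\le r$ with
$n^{-3/2}\le r\le cH^{5/2}$. Then $\|\x-\bx\|\le Cr$.
\end{prop}
\begin{proof}
We have $Hn\ge n^{2/5}$. By Lemmas~\ref{lem:slopes}(i) and \ref{lem:pattern},
$\|\x-\x^p\|\le Cr$ for some $p$. Suppose that $p\ne\0$, and take $x^*$ from
Lemma~\ref{lem:conflict}. Let $q=\lfloor Hn/10\rfloor$. For an interval $I$ of $q$
indices, put
\[
A_I(\y)=\frac1q\sum_{i\in I}(y_{i-q}-2y_i+y_{i+q}).
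\]
This is a nonnegative combination of the $(\Lrm\y)_j$, with $j$ among the $3q$
indices involved. Also $|A_I(\x)-A_I(\x^p)|\le CH^{-1/2}r$, which is a small
multiple of $H^2$.

Place these $3q$ indices in the interval where $(\tau^p)''\ge c$, within $H/3$ of
$x^*$. Then $A_I(\x^p)\ge c'H^2$, so $A_I(\x)>0$, and $\x$ has a positive
breakpoint within $H/3$ of $x^*$. This contradicts stiffness if $x^*\in\{0,1\}$.
Otherwise, center $I$ at $x^*$. The downward jump gives
$A_I(\x^p)\le-c'H+CH^2$, so $\x$ also has a negative breakpoint within $H/3$ of
$x^*$. This again contradicts stiffness.
\end{proof}

\begin{cor}[Residual gap]\label{cor:gap}
Let $\lambda$ be small enough.
\begin{enumerate}
\item[(i)] A local minimizer of $J$ with $r:=\|\D(\x)\|+\eps\le c\lambda^{5/8}$
satisfies $\|\x-\bx\|\le Cr$.
\item[(ii)] If $\eps^{32/25}/\lambda$ is also small enough, then
\[
|E(\hx^{\0})|\le C(\lambda^2+\eps^{8/5}),\qquad
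c\lambda^{5/4}\le E(\hx^p)\le C\lambda^{5/4}\quad\text{for all }p\ne\0 .
\]
\end{enumerate}
\end{cor}
\begin{proof}
If $r/\lambda^{5/8}$ is small, Lemma~\ref{lem:repel} shows that $\x$ is
$\lambda^{1/4}$-stiff. Proposition~\ref{prop:stiff} with $H=\lambda^{1/4}$ gives
(i). The upper bounds in (ii) come from Proposition~\ref{prop:minima}. For
$p\ne\0$, the vector $\hx^p$ stays away from $\bx$, so (i) forces
$\|\D(\hx^p)\|\ge c\lambda^{5/8}$. The lower bound now follows from \eqref{eq:E}.
\end{proof}

\subsection{A guarantee for DNA-inverse}

The same argument applies to the linearized problems \eqref{eq:dna}. The noise and
the quality of the list $\mathcal D$ enter through one number,
\[
\nu=\min_{\db\in\mathcal D}\|\z^{\db}-\bx\| .
\]
If $\mathcal D$ contains the true branch vector, then $\nu\le C\|\nz\|$. If it
contains a vector that is correct at distance more than $h\ge1/n$ from the
crossings, then $\nu\le C(\|\nz\|+h^{3/2})$. Nothing is required of the other
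elements of $\mathcal D$, which may be all of $\{0,1\}^n$.

\begin{prop}[Stable recovery by DNA-inverse]\label{prop:dna}
If $n^{-3/2}\le\lambda\le c$ and $\nu\le c\lambda^{5/8}$, then
\[
\|\x_{\db^*}-\bx\|\le C(\lambda+\nu).
\]
In particular, for small $\nu$ the choice $\lambda=\nu+n^{-3/2}$ gives an error of
at most $C(\nu+n^{-3/2})$.
\end{prop}
\begin{proof}
Let $\db$ attain $\nu$. Comparing $\x_{\db}$ with $\bx$ in \eqref{eq:dna} and using
Lemma~\ref{lem:penalty},
\[
\tfrac12R_{\db}^2\le C\nu^2+C\lambda\|\x_{\db}-\bx\|\le C\nu^2+C\lambda(R_{\db}+\nu).
\]
Hence $R_{\db^*}\le R_{\db}\le C(\lambda+\nu)$. Since
$\Psi(\z^{\db^*})=\Psi(\z^{\db})$ and $\psi$ is Lipschitz, we also have
$\|\D(\x_{\db^*})\|\le C(R_{\db^*}+\nu)$. Both quantities are thus at most
$r=C(\lambda+\nu)$, which is a small multiple of $\lambda^{5/8}$. By
Lemma~\ref{lem:repel}, $\x_{\db^*}$ is $\lambda^{1/4}$-stiff, and
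Proposition~\ref{prop:stiff} applies.
\end{proof}

\section{Noisy signal: the threshold $16/25$}\label{sec:noisy}

In this section the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables with
$\sigma>0$ fixed, and
\[
\lambda=n^{-\alpha}\quad(0<\alpha<4/5),\qquad\eps=3\sigma\sqrt{(\log n)/n}.
\]
By a union bound, \eqref{eq:eps} holds with probability tending to one. We work on
this event. Proposition~\ref{prop:minima} applies, because $\eps^{8/5}=o(\lambda)$.

\subsection{How much noise each branch fits}

A strictly convex arc can be perturbed without changing the penalty. An affine
piece cannot. The next two lemmas measure the resulting advantage of the false
branches.

\begin{lemma}[False branches]\label{lem:overfit}
If $\alpha>16/25$ and $p\ne\0$, then $E(\hx^p)\le-cn^{-4/5}$ with probability
tending to one.
\end{lemma}
\begin{proof}
Let $h=n^{-1/5}$. Fix a closed interval $K$ of positive length in a flipped lobe,
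disjoint from $S$, and a nonzero smooth function $b$ supported in $(0,1)$. Place in
$K$ a number of order $1/h$ of bumps $b_j(x)=h^2b((x-a_j)/h)$ with disjoint
supports. The variables $G_j=\langle\nz,\psi'(\x^p)\odot\bs b_j\rangle$ are
independent centered Gaussians, with standard deviations of order
$n^{-1/2}h^{5/2}=h^5$. By Chebyshev's inequality, with probability tending to one,
$\sum_j|G_j|\ge ch^4$ and $\|\nz\|\le2\sigma$.

Let $f=\tau^p+\theta\sum_j\operatorname{sign}(G_j)\,b_j$, where $\theta>0$ is a
small constant. Then $f$ is still convex on $K$ and has the same slopes as $\tau^p$
at the ends of $K$, so $V(f)=V(\tau^p)$. Entrywise,
$\D(\bs f)=\psi'(\x^p)\odot(\bs f-\x^p)+O(\theta^2h^4)$. Therefore
\[
E(\bs f)\le C\theta^2h^4-2\theta\sum_j|G_j|\le-c'n^{-4/5}.
\]
Since $\bs f\in U_p$, we have $J(\hx^p)\le J(\bs f)$. With
Lemma~\ref{lem:penalty} and Proposition~\ref{prop:minima}, this gives
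\[
E(\hx^p)\le E(\bs f)+2\lambda\big(V(\tau^p)-V(\hx^p)\big)\le-c'n^{-4/5}+C\lambda r_p^{2/5}.
\]
As $\alpha>16/25$, we have $r_p\le2\eps^{4/5}$ and
$\lambda r_p^{2/5}=n^{-\alpha-4/25+o(1)}=o(n^{-4/5})$.
\end{proof}

\begin{lemma}[True branch]\label{lem:true}
Uniformly over the local minimizers of $J$ with $N(\x)\le B$ and
$\|\x-\bx\|\le B\eps^{4/5}$, we have $E(\x)\ge-o(n^{-4/5})$.
\end{lemma}
\begin{proof}
Let $\e=\x-\bx$ and $\eta=n^{-\beta}$, where $0<\beta<\min(1/20,\,4/5-\alpha)$. We
have $\|\D\|\le C\eps^{4/5}$ and $\eps^{8/5}\le\lambda\eta$. The slopes of $\e$ are
bounded, so $\|\e\|_\infty\le C\eps^{8/15}$, as in Lemma~\ref{lem:pattern}. On a
block of length $h$, the slope of $\e$ differs from its mean by at most its
variation on the block. Hence $\TV(\e)\le C(\|\e\|_\infty/h+hV(\e))$. Taking
$h=\eps^{4/15}$,
\begin{equation}\label{eq:small}
\TV(\e)+\|\e\|_\infty\le C\eps^{4/15}\le C\eta^2 .
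\end{equation}
We will also use the product rule
\begin{equation}\label{eq:product}
n\|\Lrm(\bs a\odot\bs b)-\bs a\odot\Lrm\bs b\|_1\le2N(\bs a)\big(\TV(\bs b)+\|\bs b\|_\infty\big),
\end{equation}
which holds because the $i$-th entry of the difference is
\[
(a_{i+1}-a_i)(b_{i+1}-b_i)+(a_i-a_{i-1})(b_i-b_{i-1})+b_i(\Lrm\bs a)_i .
\]

We first show that $\x$ bends little away from $S$. Let $\chi$ be $0$ within $\eta$
of $S$, $1$ at distance at least $2\eta$, and affine in between, so that
$N(\bs\chi)\le C/\eta$. Consider one of the boundedly many intervals of points at
distance at least $\eta/2$ from $S$. On it $\Lrm\e=\Lrm\x$, and by \eqref{eq:small}
the vectors $\x$ and $\bx$ lie in $W$ on the same side of $\tau_0$. By
Lemma~\ref{lem:comp}, the restriction of $\psi'(\bx+t\e)$ to this interval has
$N\le C$ for all $t\in[0,1]$.

By \eqref{eq:small} and \eqref{eq:product},
$n\|\Lrm(\bs\chi\odot\e)-\bs\chi\odot\Lrm\x\|_1\le C\eta$. So, for $0<t\le1$,
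\[
V(\x-t\,\bs\chi\odot\e)\le V(\x)-t\,n\|\bs\chi\odot\Lrm\x\|_1+Ct\eta .
\]
With $\y=\psi'(\x)\odot\bs\chi\odot\e$, local minimality then gives
\[
\lambda\,n\|\bs\chi\odot\Lrm\x\|_1\le C\lambda\eta+\langle\nz-\D,\y\rangle .
\]
We have $\|\y\|\le C\eps^{4/5}$, and $V(\y)\le C$ by \eqref{eq:product}. By
\eqref{eq:noise}, the last term is at most $C\eps^{8/5}\le C\lambda\eta$. Thus
$V_I(\e)\le C\eta$ on each maximal interval $I$ where $\chi=1$. On such an interval
$\D=\e\odot\int_0^1\psi'(\bx+t\e)\,dt$, so \eqref{eq:small} and \eqref{eq:product}
give $V_I(\D)\le C\eta$.

Apply Lemma~\ref{lem:noise} to $\D$ on these intervals, with
$h=\eps^{2/5}\eta^{-1/2}$. The remaining indices form boundedly many intervals of
length of order $\eta$, on which $V_I(\D)\le C$. There, apply it with
$h=\eps^{2/5}\eta^{1/2}$. Each interval contributes at most
$C\eta^{1/4}\eps^{8/5}$. Hence
$E(\x)\ge-2|\langle\nz,\D\rangle|\ge-C\eta^{1/4}\eps^{8/5}$, and
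$\eta^{1/4}\eps^{8/5}=o(n^{-4/5})$.
\end{proof}

\subsection{The best-fitting local minimum}

The function $J$ may have local minimizers other than the $\hx^p$. We need to know
that none of them achieves a small residual by oscillating.

\begin{lemma}[Well-fitting minimizers do not oscillate]\label{lem:tame}
If $\alpha<2/3$, every local minimizer of $J$ with $E(\x)\le E(\hx^{\0})$ satisfies
$N(\x)\le C$.
\end{lemma}
\begin{proof}
Here $\eps^{4/3}=o(\lambda)$ and $r_{\0}=o(\lambda^{1/2})$. Let $r=\|\D\|+r_{\0}$,
so that $\lambda\le r\le C$. By Lemma~\ref{lem:repel}, $\x$ is $H$-stiff with
$H=c(\lambda/r)^{2/3}$, and $c'\lambda^{2/3}\le H\le c$. Since
$E(\x)\le Cr_{\0}^2$,
\begin{equation}\label{eq:boot}
r^2\le C\big(r_{\0}^2+|\langle\nz,\D\rangle|\big).
\end{equation}
We improve the bound on $r$ three times.

On an interval shorter than $H$, the vector $\x$ is convex or concave. As $\psi$ is
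bounded and unimodal, $\D$ has supremum and variation at most $C$ there. Summing
\eqref{eq:abel} over $O(1/H)$ such intervals gives
$|\langle\nz,\D\rangle|\le C\eps H^{-1/2}$. By \eqref{eq:boot},
$r\le C(r_{\0}+\eps^{3/5}\lambda^{-1/5})=o(\lambda^{1/4})$, that is, $r^2=o(H)$.

Lemma~\ref{lem:slopes} now applies. With $M=1+N(\x)$, it gives
\[
\|\x'\|_\infty\le C(1+r^2/\lambda),\qquad M\le C(1+r^2/\lambda)(r/\lambda)^{2/3}.
\]
In particular $M\le n$, so Lemma~\ref{lem:noise} can be used with
$h=(\eps/M)^{2/5}$. It gives
$|\langle\nz,\D\rangle|\le C(\eps^{4/5}M^{1/5}r+\eps^{8/5}M^{2/5})$, and
\eqref{eq:boot} becomes
\begin{equation}\label{eq:boot2}
r^5\le C\big(r_{\0}^5+\eps^4M\big).
\end{equation}
If $r^2\ge\lambda$, this yields $r^5\le C\eps^4r^{8/3}\lambda^{-5/3}$ and thus
$\lambda^{17/6}\le C\eps^4$, which is false for $\alpha<2/3$. So $r^2<\lambda$, and
the slopes of $\x$ are bounded.

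Finally, Lemma~\ref{lem:pattern} gives $\|\x-\x^p\|\le Cr$ for some $p$, and
Lemma~\ref{lem:slopes}(ii) gives $M\le C(1+r^{7/3}\lambda^{-4/3})$. Inserting this
in \eqref{eq:boot2}, we find $r\le C(r_{\0}+\eps^{3/2}\lambda^{-1/2})\le Cr_{\0}$.
Hence $M\le C(1+\eps^{28/15}\lambda^{-4/3})\le C$.
\end{proof}

\begin{definition}[Best-fitting minimizer]
A local minimizer $\x^*$ of $J$ is \emph{best-fitting} if
$\|\z-\Psi(\x^*)\|\le\|\z-\Psi(\hx^p)\|$ for every pattern $p$.
\end{definition}

This covers the vector of least residual in any family of local minimizers that
contains the $\hx^p$, from these $2^k$ vectors alone up to all local minimizers of
$J$.

\begin{prop}[Sharp threshold]\label{prop:threshold}
Assume H.1 and H.2. With probability tending to one, every best-fitting minimizer
$\x^*$ satisfies the following.
\begin{enumerate}
\item[(a)] If $0<\alpha<16/25$, then
$\|\x^*-\bx\|\le C\big(\lambda+((\log n)/n)^{2/5}\big)$.
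\item[(b)] If $16/25<\alpha<2/3$, then $\|\x^*-\x^p\|\le C((\log n)/n)^{2/5}$ for
some $p\ne\0$. In particular $\|\x^*-\bx\|\ge c$.
\end{enumerate}
Conclusion (b) extends to $2/3\le\alpha<4/5$ for the best-fitting minimizers with
$N(\x^*)\le B$, for any fixed $B$. In particular it holds for the best of the $2^k$
vectors $\hx^p$.
\end{prop}
\begin{proof}
In all cases $N(\x^*)\le C$, by Lemma~\ref{lem:tame} or by hypothesis.

(a) We have $E(\x^*)\le E(\hx^{\0})\le Cr_{\0}^2$, so
$\|\D(\x^*)\|+\eps\le Cr_{\0}$ by \eqref{eq:E}. Since $5\alpha/8<2/5$, we have
$r_{\0}=o(\lambda^{5/8})$, and Corollary~\ref{cor:gap}(i) applies.

(b) By Lemma~\ref{lem:overfit}, $E(\x^*)\le-cn^{-4/5}$. Then \eqref{eq:E} gives
$\|\D(\x^*)\|\le C\eps^{4/5}$, and Lemma~\ref{lem:pattern} gives
$\|\x^*-\x^p\|\le C\eps^{4/5}$ for some $p$. Lemma~\ref{lem:true} excludes $p=\0$.
\end{proof}

The exponent is the point where two effects on a false branch balance. The bias
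adds an amount of order $\lambda^{5/4}$ to its squared residual, and overfitting
removes about $n^{-4/5}$.

\subsection{The results in the DNA replication context}

The bias of the penalty distorts fork speeds, and \cite{Lage} suggests refitting
the profile once the branches are known. Our results explain why the steps should
come in that order. All preimages fit a noiseless read exactly, so the bias is what
tells them apart. The results also restrict the tuning. The value
$\lambda\approx n^{-1/2}$, suited to piecewise affine signals, lies in the good
range. Exponents just below the classical $\alpha=4/5$ select a false branch, even
for a read with a single fork.

Proposition~\ref{prop:dna} concerns the linearized algorithm with small noise,
while Proposition~\ref{prop:threshold} concerns the exact fidelity with fixed
noise. The two agree on the good range. Indeed, let $B\ge V(\psi\circ\bar\tau)$. By
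\eqref{eq:noise}, the least squares fit of $\z$ under the constraint $V\le B$ is
within $C\eps^{4/5}$ of $\Psi(\bx)$. DNA-inverse, run on this denoised read with a
list containing the true branch vector, is therefore consistent for
$0<\alpha<16/25$. The failure above the threshold is proved only for the exact
fidelity.

The statements are asymptotic, with constants that depend on the profile, and they
do not prescribe a numerical value of $\lambda$ for a given data set. Assumption
H.2 confines them to stretches of a read above the residual BrdU level, which is
where the ambiguity between branches arises. The critical case $\alpha=16/25$ and
the range $\alpha\ge4/5$ are not treated.

\section{Conclusion}
The $\ell_1$ relaxation of the pulse-chase inverse problem has a local minimum near
each continuous preimage of the read. Its objective ranks these minima by the
variation of their slope, and can prefer a false branch for every $\lambda$. The
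residual ranks them by how closely a stiff vector can follow them, and this singles
out the true profile. Leaving the penalty out of the comparison is thus essential
to DNA-inverse. In white noise, selection by the residual is consistent for
$\lambda=n^{-\alpha}$ with $0<\alpha<16/25$, and this exponent cannot be improved
for any profile satisfying H.2.

\end{document}
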